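# A short proof of Petit's reduction theorem for well-posed implicit Lagrange problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\int_0^1L(x,\dot x)\,dt$ under an underdetermined constraint $F(x,\dot x)=0$. Petit showed that if the constraint is well posed, its trajectories lie in a submanifold, the core, on which the problem is locally an explicit optimal control problem. We give a short proof. The controlled vector field is the chart supplied by the constant rank theorem. One remark on isolated points of a graph handles $C^1$, piecewise $C^1$ and absolutely continuous trajectories together, and closes a gap in the original treatment of the last class. Minimizers are localized at continuity points of their derivative. An example shows that Lebesgue points do not suffice.

## 1. Introduction

Let $F:T\mathbb R^n\to\mathbb R^{n-q}$, with $q<n$, and $L:T\mathbb R^n\to\mathbb R$ be smooth. The equation
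$$F(x,\dot x)=0\tag{1.1}$$
requires the lift $\hat x=(x,\dot x)$ of a curve to lie in the closed set $M=F^{-1}(0)$.

A *trajectory* of a set $S\subset T\mathbb R^n$ is a curve on a compact interval, taken in one of three classes:

- $C^1$, with $\hat x(t)\in S$ for all $t$;
- $KC^1$, the finite concatenations of $C^1$ trajectories;
- $AC$, the absolutely continuous curves with $\hat x(t)\in S$ almost everywhere.

The *implicit Lagrange problem* on $S$ is to minimize $J(x)=\int L(\hat x)\,dt$ over the admissible trajectories, that is, those with prescribed interval and endpoints and with $L(\hat x)$ integrable. Minima are called *weak* in the first class and *strong* in the other two. Local minima refer to the $C^1$ norm in the weak case and to the uniform norm in the strong case.

Equation (1.1) may constrain the position, and differentiating such a constraint restricts the velocity. Repeating this gives a chain $M=M_0\supset M_1\supset\cdots$, whose intersection is the *core*. Extending work of Rabier and Rheinboldt [8], Petit [6] proved that for a well-posed equation the problem can be moved to the core, where it is locally an explicit problem with $q$ controls.

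We prove this result, namely Theorems 2.4–2.7 of [6] and the structure theorem 3.31 behind them. The proof is shorter in four ways.

1. The controlled vector field needs no construction from local equations [6, Theorem 3.10]. Any constant rank chart of the core is already one.
2. No transversality argument [6, Proposition 3.16, Theorem 3.17] is needed to count the controls.
3. Stationarity of the chain uses neither closedness of the reduction nor connected components [6, Proposition 3.15, Theorem 3.25].
4. One lemma treats all three classes of trajectories, endpoints included.

One assertion of [6] needs correction. Its Theorem 2.6 is false for $AC$ minimizers if the time $\tau$ is only a Lebesgue point of the derivative, as the footnotes of [6, §5.2] allow (Example 2.8). We prove it at every continuity point of the derivative, which includes the whole $KC^1$ statement.

## 2. Definitions and main results

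The definitions are those of [6], with the reduction written in infinitesimal form. Manifolds and maps are smooth. Submanifolds are embedded, and their components may have different dimensions.

Let $X$ be a manifold and $\pi:TX\to X$ the projection. The *reduction* of a submanifold $N\subset TX$ is
$$N'=\{z=(x,p)\in N:\ p\in T_z\pi(T_zN)\}.\tag{2.1}$$
Call $N$ *regular* if $\pi|_N$ has locally constant rank. A *local projection* of $N$ at $z$ is a submanifold $W=\pi(V)$, where $V$ is an open neighborhood of $z$ in $N$ and $\pi:V\to W$ is a submersion. On $V$ the image of $T\pi$ is the tangent space of $W$, so
$$N'\cap V=TW\cap V.\tag{2.2}$$
This is how $N'$ is defined in [6].

**Definition 2.1.** A regular $N$ is a *$q$-$\pi$-submanifold* if each of its points has an open neighborhood $U$ in $N$ with $U\subset TY$, for a submanifold $Y\subset X$ satisfying $\dim U=\dim Y+q$. It is *reducible* if at each $z\in N'$ there is a local projection $W=\pi(V)$ such that

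- **(R1)** $\dim(T_zTW\cap T_zN)=\dim W+q$;
- **(R2)** the rank of $T_\zeta\pi$ on $T_\zeta TW\cap T_\zeta N$ is constant for $\zeta\in TW\cap V$ near $z$.

**Definition 2.2.** $M\subset TX$ is *completely reducible* if every term of the chain $M_0=M$, $M_{k+1}=M_k'$ is a reducible $q$-$\pi$-submanifold, possibly empty. Its *core* is $C=\bigcap_kM_k$. Equation (1.1) is *well posed* if $F^{-1}(0)$ is completely reducible with nonempty core.

A *controlled vector field* is a map $\chi:W\times O\to TW$ with $\pi\chi(x,u)=x$.

**Theorem 2.3 (Existence and uniqueness).** *Let $M\subset TX$ be nonempty and completely reducible, and let $m$ be the largest dimension of its components.*

*(a) $C=M_{m-2q+1}$ and $C'=C$.*

*(b) At each $z_0=(x_0,p_0)\in C$ there are a local projection $W=\pi(V)$ of $C$, an open ball $O\subset\mathbb R^q$ centered at $0$, and a controlled vector field $\chi$ mapping $W\times O$ diffeomorphically onto $V$, with $\chi(x_0,0)=z_0$. In particular $\partial\chi/\partial u$ has rank $q$.*

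*(c) The field $\chi$ is unique up to feedback. Precisely, let $W_1$ be a local projection of $C$ at $z_0$, and let $O_1\subset\mathbb R^q$ be an open neighborhood of $0$. Let $\chi_1$ be a controlled vector field on $W_1\times O_1$ with values in $C$, such that $\chi_1(x_0,0)=z_0$ and $\partial\chi_1/\partial u$ has rank $q$ there. Then $\chi=\chi_1\circ h$ near $(x_0,0)$, for a local diffeomorphism $h$ that fixes this point and preserves $x$.*

In the rest of this section, (1.1) is well posed and $M=F^{-1}(0)$. Let $\mathcal P_k$ and $\mathcal P_c$ be the implicit Lagrange problems on $M_k$ and $C$, with $x(0)=a$ and $x(1)=b$. A *continuity point* of $\dot x$ is a time at which $\dot x$ exists and is continuous relative to its domain of definition.

**Theorem 2.4 (Reduction to the core).** *If $x$ is an $AC$ trajectory of $M$, then $\hat x(t)\in C$ almost everywhere and at every continuity point of $\dot x$. In each of the three classes, the problems $\mathcal P_k$ and $\mathcal P_c$ all have the same admissible trajectories, hence the same minima and local minima.*

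Fix $V,W,O,\chi$ as in Theorem 2.3(b). Trajectories of $V$ are understood to be curves in $W$, which is automatic in the first two classes.

The *controls* for the three classes are, respectively, the continuous maps from a compact interval to $O$, their finite concatenations, and the measurable maps to $O$. Controls that agree almost everywhere are identified. A *process* consists of a curve $x$ in $W$ and a control $u$, of corresponding classes, with $\hat x=\chi(x,u)$.

**Theorem 2.5 (Local equivalence).** *In each class, $(x,u)\mapsto x$ is a bijection from the processes onto the trajectories of $V$. An initial condition $x(t_0)\in W$ and a control with values in a compact subset of $O$ determine a unique process near $t_0$. This applies to all controls of the first two classes.*

Given an interval $I$ and endpoints in $W$, let $\mathcal P_V$ be the implicit Lagrange problem on $V$. Let $\mathcal P_\chi$ be the explicit problem of minimizing $\int_IL(\chi(x,u))\,dt$ over the processes with these endpoints. Strong local minima of $\mathcal P_\chi$ refer to the uniform norm of the state.

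**Theorem 2.6 (Local optimality).** *Let $x$ be a strong (local) minimum of $\mathcal P_c$. If $I\subset[0,1]$ and $x|_I$ is a trajectory of $V$, then $x|_I$ is a strong (local) minimum of $\mathcal P_V$ for its own endpoints.*

*If $\tau$ is a continuity point of $\dot x$ and $V$ is chosen at $\hat x(\tau)$, this holds for $I=[\tau-\varepsilon,\tau+\varepsilon]\cap[0,1]$ and all small $\varepsilon>0$.*

**Theorem 2.7.** *A trajectory is a strong (local) minimum of $\mathcal P_V$ exactly when its process is a strong (local) minimum of $\mathcal P_\chi$.*

In a chart of $W$, the constraint of $\mathcal P_\chi$ reads $\dot x=f(x,u)$, $u\in O$. This is the setting of the maximum principle [7].

**Example 2.8 (Lebesgue points do not suffice).** Take $n=3$, $q=1$, $L=0$ and
$$F(x,p)=\big((p_1-1)(p_1-2),\ (2-p_1)x_2+(p_1-1)x_3\big).$$
Then
$$M=\{p_1=1,\ x_2=0\}\cup\{p_1=2,\ x_3=0\},$$
$$C=M_1=\{p_1=1,\ x_2=p_2=0\}\cup\{p_1=2,\ x_3=p_3=0\}.$$
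The components are affine, of dimension $4$ for $M$ and $3$ for $C$, and each projects onto a plane. The equation is well posed: take $Y=\mathbb R^3$ for $M$, and the corresponding plane for each component of $C$.

Choose a measurable $A\subset[0,1]$ such that both $A$ and its complement meet every subinterval in positive measure [10]. The curve
$$x(t)=\big(t+|A\cap[0,t]|,\,0,\,0\big)$$
is a trajectory of $C$, and is a strong minimum for its endpoints.

Suppose an open set $V\subset C$ contains $\hat x(t)$ for almost every $t$ in an interval. Pick such a $t\notin A$ with $\dot x_1(t)=1$. Then $\pi(V)$ contains a neighborhood of $x(t)$ in the plane $x_2=0$. Pick a nearby $s\in A$ with $\hat x(s)\in V$ and $\dot x_1(s)=2$. Near $x(s)$, the set $\pi(V)$ is the union of two crossing planes, so it is not a submanifold. Thus no choice of $\tau$, $\varepsilon$ and local projection makes $x$ admissible for the local problem.

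Moreover, $\dot x$ agrees almost everywhere with a continuous function on no interval. The decomposition into intervals used for $AC$ curves in [6, §5.1, footnote] is therefore not always available.

## 3. Geometry of implicit differential equations

We first compare the argument with earlier work. Reduction chains appear in the constraint algorithm of Gotay, Nester and Hinds [3]. For implicit equations they were developed by Reich [9], by Rabier and Rheinboldt [8], whose setting is $q=0$, and by Mendella, Marmo and Tulczyjew [5], who assume that the global projections are submanifolds.

The infinitesimal form of the reduction and the idea of stopping the chain near a given point are not new. Chen and Respondek [2, Definition 2.5, Proposition 2.7] use both, for $C^1$ solutions of equations affine in $\dot x$. Piecewise $C^1$ solutions are treated in [1, §5] by running the algorithm on pairs of one-sided velocities. The bound $\dim\ge2q$ used below is from [6].

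Lemma 3.2 makes a separate treatment of each class unnecessary. It adapts the classical fact that a derivative vanishes at the non-isolated points of a level set. We take isolated points in the graph of the *lift*, which keeps the curve in one local projection without any continuity of $\dot x$.

### 3.1. Local projections

The constant rank theorem [4, Theorem 4.12] says that a map of constant rank $r$ near a point has the form $(y,u)\mapsto(y,0)$, $y\in\mathbb R^r$, in suitable centered charts.

**Lemma 3.1.** *Let $N$ be regular and $z\in N$. There are a local projection $W=\pi(V)$ at $z$, an open ball $O$ centered at $0$ in some $\mathbb R^s$, and a diffeomorphism $\chi:W\times O\to V$ with $\pi\chi(x,u)=x$ and $\chi(\pi(z),0)=z$.*

*Proof.* Apply the constant rank theorem to $\pi|_N$. Let $V$ be a product of balls in the coordinates $(y,u)$. Then $y$ is a coordinate system on $W=\pi(V)$, and $\chi$ is the inverse of $(\pi,u):V\to W\times O$. ∎

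### 3.2. Reduction along a curve

**Lemma 3.2.** *Let $N$ be regular and $x$ a curve in $X$. Let $E$ be a set of times at which $\dot x$ exists and $\hat x\in N$. If $(t,\hat x(t))$ is a non-isolated point of the graph of $\hat x|_E$, then $\hat x(t)\in N'$.*

*Proof.* Choose $t_j\in E\setminus\{t\}$ with $t_j\to t$ and $\hat x(t_j)\to\hat x(t)$. Let $W=\pi(V)$ be a local projection at $\hat x(t)$, given near $x(t)$ as the zero set of a submersion $g$. For large $j$ we have $\hat x(t_j)\in V$, so
$$g(x(t_j))-g(x(t))=0.$$
Dividing by $t_j-t$ and passing to the limit gives $Dg(x(t))\dot x(t)=0$. Hence $\hat x(t)\in TW\cap V\subset N'$. ∎

### 3.3. The core

*Proof of Theorem 2.3.* (a) By (2.1), an inclusion of submanifolds $U\subset N$ implies $U'\subset N'$. By induction, a submanifold $U\subset M$ with $U'=U$ lies in every $M_k$, hence in $C$.

Let $z\in M_{m-2q+1}$. For $k\le m-2q+1$, let $d_k$ be the dimension of $M_k$ at $z$. Definition 2.1 gives $d_k\le\dim TY=2(d_k-q)$, so
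$$m\ge d_0\ge d_1\ge\dots\ge d_{m-2q+1}\ge2q.$$
Thus $d_\alpha=d_{\alpha+1}$ for some $\alpha\le d_0-2q$, and $M_{\alpha+1}$ contains an open neighborhood $U$ of $z$ in $M_\alpha$. Then $U'=U\cap M_{\alpha+1}=U$, so $z\in C$. This proves $C=M_{m-2q+1}$. It follows that $C\subset M_{m-2q+2}=C'\subset C$.

(b) Being a term of the chain, $C$ is regular and reducible. Apply Lemma 3.1 at $z_0$. Since $C'=C$, formula (2.2) gives $V\subset TW$, so $\chi$ is a controlled vector field.

The same inclusion holds for every local projection of $C$, so the intersection in (R1) is all of $T_{z_0}C$. Every local projection at $z_0$ has dimension equal to the rank of $\pi|_C$ there. Hence $\dim V=\dim W+q$, that is, $s=q$.

(c) A vector in the kernel of $T_{(x_0,0)}\chi_1$ has zero $x$-component because $\pi\chi_1(x,u)=x$. It then has zero $u$-component by the rank assumption. As $\dim W_1+q=\dim V$, the map $\chi_1$ is a local diffeomorphism into $C$ at $(x_0,0)$. Take $h=\chi_1^{-1}\circ\chi$. ∎

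## 4. Appendix

### 4.1. Proofs of the main results

*Proof of Theorem 2.4.* Let $E_k$ be the set of times at which $\dot x$ exists and $\hat x\in M_k$. We show by induction that $E_k$ has full measure and contains every continuity point of $\dot x$. This holds for $k=0$, because $x$ is a trajectory of the closed set $M$.

Assume it for $k$. By Lemma 3.2, each time in $E_k\setminus E_{k+1}$ gives an isolated point of the graph of $\hat x|_{E_k}$. A subset of $\mathbb R^{2n+1}$ has at most countably many isolated points, so $E_{k+1}$ has full measure. Since $E_k$ is dense, a continuity point never gives an isolated point, so it lies in $E_{k+1}$.

Intersecting over $k$ proves the first assertion. On a $C^1$ piece every time, including the ends, is a continuity point. So in each class the trajectories of $M$ are trajectories of $C$. The inclusions $C\subset M_k\subset M$ finish the proof. ∎

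*Proof of Theorem 2.5.* The equation $\hat x=\chi(x,u)$ is equivalent to $(x,u)=\chi^{-1}\circ\hat x$. This determines $u$, and shows that it is continuous, piecewise continuous or measurable exactly when $\hat x$ is.

In a chart of $W$ the equation reads $\dot x=f(x,u(t))$, with $f$ smooth. For $u$ measurable with values in a compact set, Carathéodory's theorem [11, Appendix C] gives a unique local $AC$ solution with a given initial value. The integral equation shows that this solution is $C^1$ on each interval where $u$ is continuous. ∎

*Proof of Theorem 2.6.* Let $y$ be admissible for $\mathcal P_V$. As in [6], replace $x$ by $y$ on $I$. The resulting curve $\tilde x$ is admissible for $\mathcal P_c$, and
$$J(\tilde x)-J(x)=J(y)-J(x|_I),\qquad \|\tilde x-x\|_\infty=\|y-x|_I\|_\infty .$$
This proves the first assertion.

Let $\tau$ be a continuity point. By Theorem 2.4, $\hat x(\tau)\in C$. Since $V$ is open in $C$, the same theorem gives $\hat x(t)\in V$ for almost all $t$ near $\tau$, and for all such $t$ if $x$ is of class $KC^1$. Finally $x(t)\in W$ for all $t$ near $\tau$, because $x$ is continuous and $W$ is locally closed. ∎

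*Proof of Theorem 2.7.* The bijection of Theorem 2.5 preserves the curve $x$ and the integrand $L(\hat x)=L(\chi(x,u))$. It therefore preserves endpoints, costs and uniform distances. ∎

### 4.2. Complements on the definitions

The proofs are now complete. We add two facts from [6] that were not used above.

**Remark 4.1 (The hypothesis).** Definition 2.2 requires every $M_k$ to be a $q$-$\pi$-submanifold. For $k\ge1$ this already follows from the reducibility of $N=M_{k-1}$ [6, Theorem 3.17]. Here is that argument written with equations.

Near $z\in N'$, shrink $V$, $W$ and $Y$ so that $V\subset TY$ and $W=g^{-1}(0)$ for a submersion $g:Y\to\mathbb R^c$, where $c=\dim Y-\dim W$. Then $TW$ is the zero set in $TY$ of the submersion $(g(x),Dg(x)p)$, whose first component vanishes on $V$. Define $G:V\to\mathbb R^c$ by $G(x,p)=Dg(x)p$. We obtain
$$N'\cap V=G^{-1}(0),\qquad \ker T_\zeta G=T_\zeta TW\cap T_\zeta N\quad(\zeta\in N'\cap V).$$
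By (R1), the kernel at $z$ has codimension $c$, so $G$ is a submersion near $z$. There $N'$ is a submanifold of $TW$ of dimension $\dim W+q$, and (R2) says that it is regular.

**Remark 4.2 (The index).** Let $\Xi_k$ be the component of $M_k$ through $z\in C$, and take the least $\alpha$ with $d_\alpha=d_{\alpha+1}$. Constant rank makes the condition in (2.1) closed. So $\Xi_{\alpha+1}$ is closed in $\Xi_\alpha$ and has the same dimension, and the two are equal. The proof of Theorem 2.3(a) then applies with $U=\Xi_\alpha$ and gives $\Xi_k=\Xi_\alpha$ for all $k\ge\alpha$. Hence $\alpha$ is the index of [6], with the same bound $\alpha\le\dim\Xi_0-2q$.
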